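\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\Lap}{\bm{\mathcal L}}
\newcommand{\Na}{\mathcal N_\alpha}
\newcommand{\Nb}{\mathcal N_\beta}
\newcommand{\tb}[1]{\tilde{\bm{#1}}}
\newcommand{\jj}{\mathrm j}

\begin{document}
\title{A short stability proof for DC microgrids with unactuated buses under corrected passivity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the closed-loop stability theorem of Malan et al.\ for a DC microgrid with a four-stage distributed controller. The setting is a fixed network with leaky integrators and an existing equilibrium. Stability is local and disregards two conserved controller averages. The theorem holds with its matrix inequality unchanged whenever the passivity indices in that inequality are valid for the microgrid. However, the component conditions originally given for these indices are insufficient, as we show with four unstable examples. After correcting them, we prove exponential stability directly from the model equations. The matrix inequality is split into five products and evaluated bus by bus. This argument needs no interconnection theorem, comparison of sectors, observability analysis or invariance principle.
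\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{oltage} limits in a DC microgrid apply to every bus, including those without a controllable distributed generation unit (DGU). Malan, Jan\'e-Soneira, Strehle and Hohmann \cite{Malan} account for such \emph{unactuated} buses with a four-stage controller. It consists of a weighting function, a dynamic distributed averaging (DDA) stage, leaky proportional-integral (PI) controllers and a second DDA stage. Their main result \cite[Theorem~17]{Malan} asserts asymptotic stability if a $5\times5$ matrix of passivity indices is negative definite.\footnote{All numbers and all comments on \cite{Malan} refer to the arXiv version. We have not compared it with the journal version \cite{MalanJ}.}

\paragraph*{Literature Review}
The proof in \cite{Malan} rests on ten auxiliary results, numbered 5, 6 and 9--16. These classify the subsystems, merge actuated and unactuated buses into one sector, analyse zero-state observability and supply an interconnection theorem, whose proof is delegated to earlier work. We know of no other proof. The later paper \cite{Cluster} also treats buses without steady-state power, but for different, decentralised controllers.

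The tools we use are classical. Weighted sums of storage functions appear in \cite{Moylan} and, for cyclic loops, in \cite{Arcak}. The individual storage functions below are those of \cite{Malan}, and the DDA is due to \cite{Freeman}. Making a Lyapunov function strict with a small cross term is a standard device, applied to distributed averaging in \cite{Weitenberg}.

\paragraph*{Main Contribution}
The simplification comes from never merging the buses into one subsystem. The derivative of the total stored energy is bounded by a sum of five-variable quadratic forms, one per bus, and each form can be treated on its own. For a fixed network with leaky integrators and an existing equilibrium, we obtain:
\begin{enumerate}
\item A self-contained proof of local exponential stability from corrected conditions on the components (Theorem~\ref{thm:main}(a)).
\item A proof of \cite[Theorem~17]{Malan} with its matrix inequality unchanged, provided that the microgrid has the passivity indices used in it (Theorem~\ref{thm:main}(b)).
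\item Four unstable closed loops that meet all conditions printed in \cite{Malan}, one for each correction (Proposition~\ref{prop:counter}).
\end{enumerate}
We stress that \cite[Theorem~17]{Malan} is therefore \emph{false} if its hypotheses are taken to be the printed component conditions. We do not claim that version. The examples serve only to justify the corrections and play no part in the stability proof.

\paragraph*{Paper Organisation}
Section~\ref{sec:model} recalls the closed loop and Section~\ref{sec:cond} states the hypotheses. The stability proof is in Section~\ref{sec:stab}. Section~\ref{sec:corr} examines the corrections, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation and Preliminaries}
We write $\hat x$ for an equilibrium value, $\tilde x=x-\hat x$ for the error, $|\cdot|$ for the Euclidean norm, $\bm 1$ for a vector of ones and $\jj$ for the imaginary unit. The relations $\succ$ and $\succeq$ include symmetry. The Laplacian of a connected undirected graph is positive semidefinite, and its kernel is spanned by $\bm 1$.

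\section{Problem Description}\label{sec:model}
This section restates the model of \cite{Malan}, first the network and then the controller.

\subsection{DC Network}
The $N$ buses form an actuated set $\Na$, where $\alpha_k=1$, and an unactuated set $\Nb$, where $\alpha_k=0$. With the incidence matrix $\bm E$ of the electrical graph, the bus voltages and line currents obey
\begin{subequations}\label{eq:grid}
\begin{align}
C_k\dot v_k&=\alpha_k i_k+f_k-I_k(v_k),\qquad \bm f=-\bm E\bm i_t,\label{eq:bus}\\
\bm L_t\dot{\bm i}_t&=-\bm R_t\bm i_t+\bm E^T\bm v.\label{eq:line}
\end{align}
For $k\in\Na$, a regulated DGU tracks the power setpoint $p_k^*$:
\begin{align}
\dot e_k&=p_k^*-v_ki_k,\\
L_k\dot i_k&=k_d^P(p_k^*-v_ki_k)+k_d^Ie_k-r_ki_k+v_{\rm Ref}-v_k.\label{eq:ind}
\end{align}
\end{subequations}
Here $C_k,L_k,k_d^P,k_d^I>0$, and $\bm L_t,\bm R_t\succ0$ are diagonal with entries $L_{kl},R_{kl}$. The capacitance $C_k$ includes the line capacitances, and $r_k\in\mathbb R$ combines the filter resistance with the injected damping. The load currents $I_k$ are continuous functions, which includes ZIP loads.

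\subsection{Control Structure}
Let $\Lap$ be the Laplacian of the undirected communication graph. With $s\in\{2,4\}$, the four stages are
\begin{subequations}\label{eq:ctrl}
\begin{align}
\bm y_1&=h(v_{\rm Ref}\bm 1-\bm v),\\
\dot{\bm y}_s&=\gamma(\bm u_s-\bm y_s)-k_a^P\Lap\bm y_s+k_a^I\Lap\bm z_s,\label{eq:dda}\\
\dot{\bm z}_s&=-k_a^I\Lap\bm y_s,\\
\dot{\bm x}_c&=\bm y_2-\zeta\bm x_c,\qquad \bm y_3=\bm y_2+\kappa\bm x_c,
\end{align}
\end{subequations}
where $\bm u_2=\bm y_1$, $\bm u_4=k_c^P\bm y_3$ and $\bm p^*=\bm y_4$. All gains are positive and $\kappa=k_c^I/k_c^P$. Thus $\bm y_3$ is the normalised PI output from the proof of \cite[Theorem~17]{Malan}. The weighting function acts entrywise and is given by
\[
h(u)=a_wu+b_w\big(g(u)-\tanh g(u)\big),
\]
with the dead zone $g(u)=\operatorname{sgn}(u)\max(|u|-c_w,0)$, $c_w\ge0$. Its derivative is $h'=a_w+b_w\tanh^2g$.

The average of each $\bm z_s$ is conserved and influences no other variable. Asymptotic stability can thus only be meant modulo these two averages, and we take $\bm z_s\perp\bm 1$ throughout.

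\begin{assumption}[Operating point]\label{ass}
The parameters, graphs and actuation states are fixed, the communication graph is connected, and $\zeta>0$. The closed loop \eqref{eq:grid}, \eqref{eq:ctrl} has an equilibrium whose voltages $\hat v_k$ lie in an open interval $\mathcal V$.
\end{assumption}

\section{Passivity Conditions}\label{sec:cond}
We now state the inequalities that define the passivity indices and the design problem.

\subsection{Microgrid Indices}
Let $\mathcal C_k$ be the set of load slopes $(I_k(v)-I_k(\hat v_k))/(v-\hat v_k)$ for $v\in\mathcal V\setminus\{\hat v_k\}$. Since $v_ki_k-\hat v_k\hat i_k=v_k\tilde i_k+\hat i_k\tilde v_k$, the DGU error $\bm x_k=(\tilde e_k,\tilde i_k,\tilde v_k)^T$ satisfies
\begin{equation}\label{eq:err}
\bm M_k\dot{\bm x}_k=\bm A_k(v_k,c)\bm x_k+\bm b_1\tilde p_k^*+\bm b_2\tilde f_k
\end{equation}
for some $c\in\mathcal C_k$ whenever $v_k\in\mathcal V$. Here $\bm M_k=\Diag[1,L_k,C_k]$, $\bm b_1=(1,k_d^P,0)^T$, $\bm b_2=(0,0,1)^T$ and
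\[
\bm A_k(v,c)=\begin{bmatrix}0&-v&-\hat i_k\\ k_d^I&-r_k-k_d^Pv&-1-k_d^P\hat i_k\\0&1&-c\end{bmatrix}.
\]

\begin{definition}[Admissible indices]\label{def}
Quadratic forms $w_k(p,v)$ and numbers $\mu_k$ are admissible if the following hold.

\emph{DGUs:} For $k\in\Na$, $w_k(p,v)=(v-\nu_kp)(p-\rho_kv)$. There are $\delta>0$ and $\bm P_k$ with $\bm P_k\bm M_k\succ0$ such that
\begin{multline}\label{eq:dgu}
2\bm x^T\bm P_k\big(\bm A_k(v,c)\bm x+\bm b_1p+\bm b_2f\big)\\
\le w_k(p,x_3)+x_3f-\mu_kf^2-\delta(|\bm x|^2+f^2)
\end{multline}
for all $(\bm x,p,f)\in\mathbb R^5$, $v\in\mathcal V$ and $c\in\mathcal C_k$.

\emph{Loads:} For $k\in\Nb$, $w_k(p,v)=-\rho_kv^2$ with $\rho_k\le\inf\mathcal C_k$, and $\mu_k=0$.

\emph{Lines:} The resistances satisfy
\begin{equation}\label{eq:lines}
\bm R_t+\bm E^T\Diag[\mu_k]\bm E\succeq0.
\end{equation}
\end{definition}

Inequality \eqref{eq:dgu} is the matrix inequality \emph{assumed} in \cite[Theorem~10]{Malan}, written as a quadratic form, with $(\nu_k,\mu_k,\rho_k)$ in place of $(\nu_{d,1},\nu_{d,2},\rho_d)$. It is strict there, which supplies $\delta$ on compact ranges of $(v,c)$. The differences between our side conditions and those of \cite{Malan} are listed in Section~\ref{sec:corr}.

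\subsection{Design Inequality}
The design variables are $\nu_w$, $\rho_w$ and $d_1,\dots,d_5>0$. Put $\sigma_w=(1+\nu_w\rho_w)/2$. The normalised PI stage has the indices\footnote{Inserting the unnormalised indices of \cite[Proposition~16]{Malan} into \eqref{eq:Q} would count $k_c^P$ twice. For $k_c^P\ge1$, the resulting inequality implies ours: rescale the third variable by $k_c^P$ and multiply $d_3$ and $d_4$ by $k_c^P$.} $\rho_c=\zeta/\kappa$, $\nu_c=1+\rho_c$ and $\sigma_c=\frac12+\rho_c$. For a form $w(p,v)=2\sigma pv-\nu p^2-\rho v^2$, let $\bm Q[w]$ be the matrix
\begin{equation}\label{eq:Q}
\left[\begin{smallmatrix}
-\rho_wd_1&d_2/2&0&0&-\sigma_wd_1\\
d_2/2&-d_2-\nu_cd_3&\sigma_cd_3&0&0\\
0&\sigma_cd_3&-\rho_cd_3&k_c^Pd_4/2&0\\
0&0&k_c^Pd_4/2&-d_4-\nu d_5&\sigma d_5\\
-\sigma_wd_1&0&0&\sigma d_5&-\rho d_5-\nu_wd_1
\end{smallmatrix}\right].
\end{equation}
The constraint in \cite[Theorem~17]{Malan} is $\bm Q[w_M]\prec0$, where
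\[
w_M(p,v)=(v-\nu_{d,1}p)(p-\rho_dv)
\]
is the supply rate attributed to the microgrid. That theorem concerns feasible points, so its objective function plays no role. Multiplying out shows that
\begin{equation}\label{eq:split}
\bm y^T\bm Q[w]\bm y=q(\bm y)+d_5w(y_4,y_5),\qquad \bm y\in\mathbb R^5,
\end{equation}
where
\begin{equation}\label{eq:q}
\begin{aligned}
q(\bm y)={}&-d_1(y_1+\nu_wy_5)(\rho_wy_1+y_5)\\
&+d_2\,y_2(y_1-y_2)\\
&+d_3(y_3-y_2)\big(y_2-\rho_c(y_3-y_2)\big)\\
&+d_4\,y_4(k_c^Py_3-y_4).
\end{aligned}
\end{equation}

\section{Interconnected Stability}\label{sec:stab}
Each line of \eqref{eq:q} belongs to one controller stage. This lets us read the stability proof off the model equations.

\begin{theorem}[Closed-loop stability]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $a_w=\nu_w$ and $b_w=1/\rho_w-a_w$.

(a) If the indices are admissible and $\bm Q[w_k]\prec0$ for every bus $k$, the equilibrium is locally exponentially stable.

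(b) Suppose instead that $w_M$ is a valid supply rate for the microgrid. That is, \eqref{eq:grid} has a $C^1$ storage function $S$, positive definite in its error state, with $\dot S\le\sum_kw_M(\tilde p_k^*,\tilde v_k)$ near the equilibrium. If $\bm Q[w_M]\prec0$, the equilibrium is locally asymptotically stable.
\end{theorem}

\begin{proof}
Collect the five loop signals of bus $k$ in $\bm\eta_k=(\tilde y_{1,k},\dots,\tilde y_{4,k},\tilde v_k)^T$, and define
\[
V_c=\sum_{s\in\{2,4\}}\frac{d_s}{2\gamma}\big(|\tb y_s|^2+|\tb z_s|^2\big)+\frac{d_3\kappa}{2}|\tb x_c|^2 .
\]
In $\dot V_c$, the terms with $k_a^I$ cancel and those with $k_a^P$ are nonpositive. As $\kappa\tb x_c=\tb y_3-\tb y_2$, what remains is the last three lines of \eqref{eq:q}, evaluated at $\bm\eta_k$ and summed over $k$.

The first line of \eqref{eq:q} is nonnegative at $\bm\eta_k$. Indeed, the mean value theorem gives $\tilde y_{1,k}=-m\tilde v_k$ with $m$ between $\nu_w$ and $1/\rho_w$. That line then equals $d_1\rho_w(m-\nu_w)(1/\rho_w-m)\tilde v_k^2$, and $\rho_w>0$ by the first entry of \eqref{eq:Q}. Hence
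\begin{equation}\label{eq:Vc}
\dot V_c\le\sum\nolimits_kq(\bm\eta_k).
\end{equation}

\emph{(a)} Let all voltages lie in $\mathcal V$, and set
\[
S=\sum_{k\in\Na}\bm x_k^T\bm P_k\bm M_k\bm x_k+\frac12\sum_{k\in\Nb}C_k\tilde v_k^2+\frac12\tb i_t^T\bm L_t\tb i_t .
\]
By \eqref{eq:err}, the derivative of a DGU term is bounded by \eqref{eq:dgu}, where we take the smallest $\delta$. That of a load term is at most $\tilde v_k\tilde f_k-\rho_k\tilde v_k^2$. That of the line term is $-\tb v^T\tb f-\tb i_t^T\bm R_t\tb i_t$. The products $\tilde v_k\tilde f_k$ cancel in the sum. By \eqref{eq:split} and \eqref{eq:Vc}, the function $V=V_c+d_5S$ therefore satisfies
\begin{equation}\label{eq:V}
\dot V\le\sum_k\bm\eta_k^T\bm Q[w_k]\bm\eta_k-d_5\delta\sum_{k\in\Na}|\bm x_k|^2-d_5\ell(\tb i_t),
\end{equation}
where $\ell(\tb i_t)=\tb i_t^T\bm R_t\tb i_t+\sum_{k\in\Na}(\mu_k+\delta)\tilde f_k^2$. By \eqref{eq:lines}, $\ell\ge\delta\sum_{k\in\Na}\tilde f_k^2$, and $\ell=\tb i_t^T\bm R_t\tb i_t$ when this sum vanishes. So $\ell$ is positive definite. Since the $\bm\eta_k$ also determine $\tb x_c$, we get $\dot V\le-\varepsilon|\bm\xi|^2$ for some $\varepsilon>0$, where $\bm\xi$ contains all error states except $\tb z_2$ and $\tb z_4$.

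To include these, let $W=-\sum_s\tb y_s^T\Lap\tb z_s$. Because $h$ is Lipschitz, both $\dot{\tb z}_s$ and $\dot{\tb y}_s-k_a^I\Lap\tb z_s$ are bounded by a constant times $|\bm\xi|$. Young's inequality gives a constant $K$ with
\[
\dot W\le K|\bm\xi|^2-\tfrac12k_a^I\sum\nolimits_s|\Lap\tb z_s|^2 .
\]
Recall that $\Lap$ is injective on $\bm 1^\perp$. For small $\theta>0$, the quadratic form $U=V+\theta W$ is thus positive definite and satisfies $\dot U\le-\lambda U$ for some $\lambda>0$. Every sublevel set of $U$ on which the voltages lie in $\mathcal V$ is then forward invariant, and the error decays exponentially in it.

\emph{(b)} With the given $S$, the same sum $V=V_c+d_5S$ is positive definite and satisfies $\dot V\le\sum_k\bm\eta_k^T\bm Q[w_M]\bm\eta_k\le0$. This proves stability. By the invariance principle,\footnote{If a solution of an autonomous equation with a continuous right-hand side stays in a compact set on which $\dot V\le0$, each of its limit points lies on a solution that is defined on $\mathbb R$, stays in that set and has constant $V$. See \cite[Section~4.2]{Khalil} and, without uniqueness of solutions, \cite[Section~VII.1]{Hartman}.} it remains to show that an error trajectory which is bounded on $\mathbb R$ and has all $\bm\eta_k\equiv0$ is zero. From \eqref{eq:ctrl}, $\tb x_c=0$ and $\Lap\tb z_s=0$, so $\tb z_s=0$. With $\tb v\equiv0$, the only bounded solution of \eqref{eq:line} on $\mathbb R$ has $\tb i_t=0$. Then \eqref{eq:bus} gives $\tilde i_k=0$, and \eqref{eq:ind} gives $\tilde e_k=0$.
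\end{proof}

\begin{remark}[One inequality or two]\label{rem:one}
If $w_k\le w_M$ for all $k$, then $\bm Q[w_k]\preceq\bm Q[w_M]$ by \eqref{eq:split}, and the single inequality of \cite{Malan} suffices in part (a). The proofs of \cite[Proposition~13 and Theorem~14]{Malan} rely on this comparison. For an unactuated bus and $\nu_{d,1}<0$, the discriminant of $w_M-w_k$ shows that it holds exactly when
\[
4|\nu_{d,1}|\,\rho_k\ge(1-\nu_{d,1}\rho_d)^2 .
\]
An inclusion of sectors does not imply this, since a sector determines its supply rate only up to a positive factor. Part (a) does not need the comparison. For common DGU indices and a common load index, it requires two inequalities of size five.
\end{remark}

\begin{remark}[Network changes]
The inequalities $\bm Q[w_k]\prec0$ involve neither $N$ nor the graphs. Imposing them for both actuation states of each bus gives one design for all configurations that satisfy Assumption~\ref{ass} and Definition~\ref{def} with these indices. No claim is made about arbitrarily fast switching.

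Condition \eqref{eq:lines} can be checked line by line. Setting $\bm x=0$ and $p=0$ in \eqref{eq:dgu} gives $\mu_k\le0$, and $f_k^2\le\deg(k)\sum_l i_{t,kl}^2$. It therefore suffices that
\[
R_{kl}+\deg(k)\mu_k+\deg(l)\mu_l\ge0
\]
for every line $kl$. Related edgewise conditions are used in \cite{Su}.
\end{remark}

\section{Feasibility and Counterexamples}\label{sec:corr}
We first show that the design inequalities of Theorem~\ref{thm:main}(a) can be met, however small the positive load indices are. We then show that none of our corrections can simply be undone.

\subsection{Feasibility}
\begin{proposition}[Low-gain design]\label{prop:feas}
Let $\zeta>0$, and let $w_k$ be finitely many quadratic forms with $w_k(0,1)<0$. For every sufficiently small $a>0$, there are $d_1,\dots,d_5>0$ such that $\nu_w=1/\rho_w=a$ gives $\bm Q[w_k]\prec0$ for all $k$.
\end{proposition}
\begin{proof}
With $d_1=ad_0$, the first line of \eqref{eq:q} is $-d_0(y_1+ay_5)^2$. By continuity, it suffices to treat this expression at $a=0$. For $m\ge2$, the $m$th of the five terms in \eqref{eq:split} depends only on $y_{m-1}$ and $y_m$, and is a negative multiple of $y_m^2$ when $y_{m-1}=0$. Set $d_5=1$. For $m=4,3,2$ in turn, take $d_m$ so large that, for all $k$, the sum of terms $m$ to $5$ is negative definite in $(y_m,\dots,y_5)$ when $y_{m-1}=0$. Finally, take $d_0$ large.
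\end{proof}

\begin{remark}[Gain restriction]\label{rem:gain}
The original inequality also requires a low gain. For $\nu_{d,1}<0$, evaluate $\bm Q[w_M]\prec0$ at $\bm y=(a_w,a_w,(1+1/\rho_c)a_w,1/|\nu_{d,1}|,-1)^T$. Only the fourth term survives, which gives
\[
a_w\,(k_c^P+k_c^I/\zeta)\,|\nu_{d,1}|<1 .
\]
For the simulation parameters in \cite{Malan}, the left side is about $3.6\cdot10^3$. The stability observed there is thus not certified by this inequality with the reported indices.
\end{remark}

\subsection{Counterexamples}
Table~\ref{tab} lists where Theorem~\ref{thm:main}(a) departs from the conditions in \cite[Theorems~10, 14 and~17]{Malan}. In the latter, $\nu_{d,1}$, $\nu_{d,2}$ and $\rho_d$ are the smallest DGU indices and $\rho_L$ is the smallest load index.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Original and Corrected Conditions}\label{tab}
\begin{tabular}{cll}
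\hline
&Condition in \cite{Malan}&Theorem~\ref{thm:main}(a)\\
\hline
1&$\bm Q[w_M]\prec0$, $\nu_{d,1}<0$, $0<\rho_L<1$&all $\bm Q[w_k]\prec0$\\
2&$R_{kl}+\nu_{d,2}\ge0$ for all lines&\eqref{eq:lines}\\
3&$\bm P_k\succ0$&$\bm P_k\bm M_k\succ0$\\
4&\eqref{eq:dgu} at the smallest load slope&\eqref{eq:dgu} on $\mathcal C_k$\\
\hline
\end{tabular}
\end{table}

\begin{proposition}[Insufficiency of the original conditions]\label{prop:counter}
For each row of Table~\ref{tab}, there is a closed loop with an unstable equilibrium which satisfies Assumption~\ref{ass}, all four original conditions and the corrected conditions of the other three rows. Its electrical graph is connected, it has at least one DGU, and all its DGUs have the same indices.
\end{proposition}

The proof is given in the Appendix. In the example for row~1, a weakly damped unactuated bus resonates with its line. The DGU barely feels this oscillation electrically, but the controller measures it and feeds it back with a destabilising phase.

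\section{Conclusion}\label{sec:concl}
We proved local stability of the four-stage controlled microgrid, for a fixed configuration with leaky integrators, by factorising the design inequality and applying it at each bus. The original inequality suffices if its microgrid indices are valid. The original component conditions do not ensure this, whereas the corrected conditions yield exponential stability. Certifying the high-gain designs of Remark~\ref{rem:gain} requires a less conservative description of the microgrid.

\appendix[Proof of Proposition~\ref{prop:counter}]
We use the fact that an equilibrium of a $C^1$ system is unstable if its Jacobian has an eigenvalue with positive real part \cite[Theorem~4.7]{Khalil}.

\emph{Common data.} Set $k_d^P=k_a^P=k_a^I=k_c^P=k_c^I=\gamma=\zeta=1$ and $h(u)=au$ with $a>0$. The communication graph is complete with unit weights. In each example, \eqref{eq:grid} has an equilibrium with $\hat{\bm p}^*=\bm 1$ and $\hat v_k=\hat i_k=1$ at all DGUs, where $\hat e_k$ is determined by \eqref{eq:ind}. Choose $v_{\rm Ref}=\bm 1^T\hat{\bm v}/N+1/(2a)$. Then
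\[
\hat{\bm y}_2=\hat{\bm x}_c=\tfrac12\bm 1,\quad \hat{\bm y}_4=\bm 1,\quad \hat{\bm z}_4=0,\quad \Lap\hat{\bm z}_2=\hat{\bm y}_2-\hat{\bm y}_1
\]
extends it to a closed-loop equilibrium. The last equation is solvable because its right side is orthogonal to $\bm 1$.

The Jacobian does not depend on $v_{\rm Ref}$, is affine in $a$, and is block triangular at $a=0$. If the linearisation of \eqref{eq:grid} has an eigenvalue with positive real part, so does the closed loop for small $a$.

Write $b=1+r_k$ and $D(s)=L_ks^2+bs+k_d^I$, where $s$ now denotes the Laplace variable. By \eqref{eq:err}, a linearised DGU with load slope $c$ has the characteristic polynomial and transfer relation
\begin{align*}
\chi(s)&=D(s)(C_ks+c)+2s+k_d^I,\\
\chi(s)\tilde v_k&=(s+k_d^I)\tilde p_k^*+D(s)\tilde f_k .
\end{align*}
In each example, $\bm A=\bm A_k(1,1)$ is Hurwitz, as one checks from $\chi$ with $L_k=C_k=c=1$. Choose $\bm P\succ0$ with $\bm P\bm A+\bm A^T\bm P=-2\bm I$, and put $\nu_k=\mu_k=-n$ and $\rho_k=1/n$. Then $w_M=np^2-v^2/n$, and the form
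\[
-2|\bm x|^2+\frac{x_3^2}{n}+2\bm x^T\bm P(\bm b_1p+\bm b_2f)-x_3f-n(p^2+f^2)
\]
is negative definite for large $n$. Fix such an $n$. Inequality \eqref{eq:dgu} then holds strictly for $(v,\hat i_k,c)$ near $(1,1,1)$, and we take $\mathcal V$ correspondingly small. All lines have resistance $n$, so the original line condition holds. Proposition~\ref{prop:feas} gives $\bm Q[w_M]\prec0$ for all small $a$. In the first two examples, $\bm M_k=\bm I$ and the loads are linear, so both versions of rows 3 and 4 coincide.

\emph{Row 1.} Connect a DGU with $k_d^I=b=L_1=C_1=1$ to one unactuated bus. For $c=1$, the polynomial $\chi=s^3+2s^2+4s+2$ is Hurwitz. For small $\epsilon>0$, take
\begin{gather*}
L_{12}=1/\epsilon,\qquad C_2=\epsilon,\qquad I_2(v)=\epsilon^2v,\\
I_1(v)=\Big(1-\frac{\epsilon^2}{1+n\epsilon^2}\Big)v .
\end{gather*}
Then $\hat v_1=\hat i_1=1$, $\hat v_2=1/(1+n\epsilon^2)$ and $\rho_L=\epsilon^2\in(0,1)$, and \eqref{eq:lines} holds. Write the error of the current from bus~1 to bus~2 as $\epsilon\phi$, so that
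\[
\dot\phi=\tilde v_1-\tilde v_2-n\epsilon\phi,\quad \dot{\tilde v}_2=\phi-\epsilon\tilde v_2,\quad \tilde f_1=-\epsilon\phi .
\]
In these coordinates, the Jacobian extends continuously to $\epsilon=0$. There, $(s^2+1)\tilde v_2=\tilde v_1$ and $\chi\tilde v_1=(s+1)\tilde p_1^*$.

The PI stage has the transfer function $(s+2)/(s+1)$. A DDA stage acts on $(1,1)^T$ by $G_+=1/(s+1)$ and on $(1,-1)^T$ by $G_-=s/(s^2+3s+4)$. Closing the loop gives
\[
(s^2+1)(1+aF_+)+aF_-=0,\quad F_\pm=\frac{(s+2)(G_+^2\pm G_-^2)}{2\chi}.
\]
The DGU and the controller stages have no pole near $\jj$, so the roots near $\jj$ are eigenvalues. At $a=0$, the root $s=\jj$ is simple. We have $\chi(\jj)=3\jj$, $G_+^2(\jj)=-\jj/2$ and $G_-^2(\jj)=\jj/18$, so $F_-(\jj)=-5(2+\jj)/54$. The implicit function theorem yields
\[
\frac{\mathrm ds}{\mathrm da}\Big|_{a=0}=-\frac{F_-(\jj)}{2\jj}=\frac{5-10\jj}{108}.
\]
Fix $a$ so small that $\bm Q[w_M]\prec0$ is feasible and this root has positive real part. The matrix $\bm Q[w_M]$ does not depend on $\epsilon$, and the unstable eigenvalue persists for small $\epsilon>0$.

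\emph{Row 2.} Take $N$ identical DGUs with $k_d^I=20$, $b=L_k=C_k=1$ and $I_k(v)=v$. Then $\chi=s^3+2s^2+23s+40$ is Hurwitz. Join every pair of buses by a line of inductance $N/20$. For $\tb v\perp\bm 1$ we have $\bm E\bm E^T\tb v=N\tb v$. The corresponding modes of \eqref{eq:grid} therefore satisfy
\[
(s+20n/N)\chi(s)+20(s^2+s+20)=0 .
\]
As $N\to\infty$, the left side tends to $s^4+2s^3+43s^2+60s+400$. The first column of its Routh array is $1,\,2,\,13,\,-20/13,\,400$, so two roots have positive real part. Take $N$ large and then $a$ small.

\emph{Row 3.} Take a single bus with $k_d^I=b=1$ and $I_1(v)=v$, so that $\bm A$ is the Hurwitz matrix of row~1. The original conditions do not involve $L_1$ or $C_1$. For $L_1=20$ and $C_1=6$, we get $\chi=120s^3+26s^2+9s+2$. Since $26\cdot9<120\cdot2$, two roots have positive real part. Take $a$ small.

\emph{Row 4.} Take a single bus with $k_d^I=L_1=C_1=1$, $b=-1/10$ and $I_1(v)=v+39\tanh(v-1)$. Both the sign of the damping and this load are permitted in \cite{Malan}. The infimum of the load slope is $c=1$, for which $\chi=s^3+0.9s^2+2.9s+2$ is Hurwitz. At the equilibrium, however, $c=40$, and the coefficient of $s$ in $\chi$ is $-1$. A real monic polynomial with a negative coefficient has a root with positive real part. Taking $a$ small completes the proof.\hfill$\square$

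\end{document}
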